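# An O(log log n)-approximation algorithm for the time cost tradeoff problem: The discrete crashing cost budget problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the discrete time cost tradeoff problem, TCTP, each activity of a project has an explicit list of durations with their costs. The budget problem is to finish the project as early as possible without exceeding a given budget. For projects with $n$ activities, the best published approximation ratio that we know of is $O(\log n)$, from the work of Skutella (1998). A logarithmic loss is unavoidable for any algorithm that is measured against the linear TCTP.

We give a randomized $O(\log\log n)$-approximation algorithm. It applies to arbitrary precedence constraints and arbitrary nonnegative integer durations and costs. Its expected running time is polynomial, and both the budget and the approximation ratio are met on every run. The algorithm rests on a relaxation that separates the time scales of a schedule. The relaxation is built, while it is being solved, by repeatedly splitting clusters of project events.

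*Keywords:* Project management; Time–cost tradeoff; Approximation algorithm; Scaling

## 1. Introduction

A project is a collection of activities linked by precedence constraints. An activity can be shortened, or *crashed*, at a price, and the time–cost tradeoff problem is to decide which reductions to buy. The *deadline problem* fixes the project duration, or *makespan*, and minimizes the cost. The *budget problem* fixes the cost and minimizes the makespan.

The difficulty of these problems depends on the shape of the crashing costs. The linear case was solved with network flows by Fulkerson (1961) and Kelley (1961), and with minimum cuts by Phillips and Dessouky (1977). The convex case is also solvable in polynomial time (Ahuja, Hochbaum, & Orlin, 2003). Hochbaum (2016) studies both cases through a decomposition of schedules into cuts, processed one scale at a time. That paper points out that the linear TCTP also matters as the basic relaxation of the *discrete* TCTP, in which only finitely many durations are available for each activity.

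The discrete TCTP is strongly NP-hard (De, Dunne, Ghosh, & Wells, 1997). Its first approximation algorithms are due to Skutella (1998). For the budget problem he obtained the ratio $O(\log \ell)$, where $\ell$ is the ratio of the largest to the smallest nonzero duration. This becomes $O(\log n)$ once very short durations are rounded away. He also showed that a constant ratio is possible if the budget may be exceeded by a constant factor.

Later work concentrated on the deadline problem. Svensson (2013) ruled out a constant ratio for it under the Unique Games Conjecture, and Daboul, Held, and Vygen (2020) gave upper and lower bounds for projects of bounded depth. We know of no published improvement on the logarithmic ratio for the budget problem.

The logarithm arises because the durations occupy about $\log n$ scales. Each scale alone can be handled within a constant multiple of the optimal makespan, but the makespans of the separate solutions add up. The linear relaxation cannot tell whether activities of different scales are able to share the same time (Section 6).

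Our main contribution is that all scales can be handled together, with an exponentially smaller loss. Let $\mathrm{OPT}(T)$ be the least cost of completing the project by time $T$.

**Theorem 1.1.** *Consider a discrete TCTP on $n$ activities, with explicitly listed nonnegative integer durations and costs, and a feasible deadline $T$. A randomized algorithm with polynomial expected running time always returns a solution of cost at most $\mathrm{OPT}(T)$ and makespan $O(T\log\log n)$.*

The $O(\log\log n)$-approximation for the budget problem follows in Corollary 5.1. The proof has three parts.

1. **A multi-scale relaxation.** Within a cluster of events, a schedule is divided into a fine part, near the time of a random member of the cluster, and a coarse remainder. Short activities must be accommodated by the fine part and long activities by the remainder. The fine part is then divided recursively.
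2. **Repeated splits.** The clusters must have small diameter in metrics that are themselves variables of the relaxation. We resolve this circularity by accumulating solutions of a sequence of linear programs, and splitting a cluster whenever it grows too wide.
3. **A rounding that loses very little per scale.** It gives each activity its due share of time, in pieces that are too short by at most a polylogarithmic factor. The logarithm of that factor is the approximation ratio.

Several tools come from earlier work:

- The reduction to activities with two durations is from Skutella (1998).
- Shifted grids go back to Hochbaum and Maass (1985).
- Ball growing is from Awerbuch (1985) and Leighton and Rao (1999). Splitting off the smaller side as distances increase is used in dynamic graph decompositions, e.g. Chechik and Zhang (2020).
- Local functions are glued with Lipschitz cutoffs in the manner of Lee and Naor (2005).
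- Adapting a relaxation to its current solution is in the spirit of Carr, Fleischer, Leung, and Phillips (2000).

The only result used without proof is that linear programs are solvable in polynomial time.

### 1.1. Paper organization

Section 1.2 fixes notation. Section 2 reduces Theorem 1.1 to a maximization problem, the savings problem. Section 3 presents the relaxation, and Section 4 the repeated splits procedure that solves it. Section 5 gives the rounding and completes the proof. Section 6 compares the result with what the linear relaxation can achieve, and Section 7 concludes.

### 1.2. Preliminaries and notations

We use the activity-on-arc representation. The project is a directed acyclic graph whose nodes are events and whose $n$ arcs are activities, dummy activities included. An activity-on-node project can be converted to this form with a quadratic increase in size, which does not affect our bounds.

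Each activity has a list of *modes*, each consisting of a duration and a cost. A *plan* selects one mode for each activity. Its makespan is the length of a longest path.

For a function $F$ on the nodes and an arc $e=(u,v)$, let $\Delta F(e)=F(v)-F(u)$. We call $F$ a *timetable* if $\Delta F(e)\ge 0$ for every arc. Its *span* is $\max F-\min F$. The timetables with values in $\{0,1\}$ are the cuts that have no backward arcs. Sums of timetables are timetables, and so are nondecreasing functions of a timetable.

We write $[x]_0^h=\min\{h,\max\{0,x\}\}$ and $\lfloor x\rfloor_z=z\lfloor x/z\rfloor$. A *semimetric* is a metric in which distinct points may be at distance zero. Logarithms are to base 2.

## 2. The savings problem

An instance of the *savings problem* consists of an acyclic graph $(V,A)$, a number $T>0$, and a set $E\subseteq A$ of *priced* arcs. Each priced arc $e$ has a duration $d_e\in[T/\nu,\,T]$ and a value $c_e>0$, where $\nu\ge |V|+|A|$ is a given integer. All data are rational.

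A timetable $F$ *serves* $e\in E$ if $\Delta F(e)\ge d_e$. The *value* of $F$ is the total value of the arcs it serves.

**Theorem 2.1.** *A randomized algorithm, with expected running time polynomial in $\nu$ and the input length, finds a timetable of span $O(T\log\log\nu)$ whose value is at least that of every timetable of span at most $T$.*

**Lemma 2.1.** *Theorem 2.1 implies Theorem 1.1.*

**Proof.** The case $T=0$ is trivial. Discard dominated modes and modes longer than $T$. The modes of an activity then have durations $d^0<\dots<d^q$ and costs $c^0>\dots>c^q$. For $r\ge1$, define *step* $r$ of the activity to have duration $d^r$ and value $c^{r-1}-c^r$.

Suppose that a timetable $F$ leaves at least $d^0$ time for every activity. Select for each activity its longest mode that fits. This plan has makespan at most the span of $F$. Its cost is $\sum c^0$ minus the total value of the steps that fit.

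Let $n_0\le 2n$ be the number of events. Let $F^0(v)$ be the earliest time of event $v$ under the shortest modes, plus $T/n_0$ times the position of $v$ in a topological order. Then $F^0$ has span at most $2T$. It accommodates all shortest modes and all steps of duration at most $T/n_0$.

Round the duration of each remaining step down to a number of the form $T2^{-h}$, with $h$ an integer. Merge the steps of an activity that have the same rounded duration, and add their values. Represent each merged step by a priced arc parallel to the activity. This is a savings problem with $\nu=O(n\log n)$.

The earliest-start timetable of an optimal plan has span at most $T$. It serves every priced arc that contains a step used by that plan. If $F$ is given by Theorem 2.1, then $2F$ accommodates all the steps in the arcs that $F$ serves. The plan obtained from $F^0+2F$ therefore costs at most $\mathrm{OPT}(T)$, and its makespan is $O(T\log\log n)$. □

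### 2.1. Two normalizations

Set
$$L=\max\{100,\lceil\log 2\nu\rceil\},\qquad \varepsilon=L^{-2}.$$
No attempt is made to optimize the powers of $L$ below.

First, each $d_e$ lies in exactly one interval $(TL^{-24(h+1)},\,TL^{-24h}]$ with $h\ge 0$ an integer. Divide $E$ in two according to the parity of $h$. It suffices to prove Theorem 2.1 for each part, with the other arcs unpriced, and to add the two timetables.

We therefore assume that $E\neq\emptyset$ and that $h=2\kappa(e)+s$ for a fixed $s\in\{0,1\}$. We call $\kappa(e)$ the *class* of $e$. Define the *scales* $\lambda_k=TL^{22-24(2k+s)}$. Then $\lambda_k=L^{48}\lambda_{k+1}$, and an arc of class $\kappa$ satisfies
$$L^2\lambda_{\kappa+1}\le d_e\le L^{-22}\lambda_\kappa. \tag{1}$$
Let $D=1+\max_e\kappa(e)$. Then $L^{48(D-1)}\le\nu$, and so $D\le L$.

Second, replace each priced arc $(u,v)$ by a priced arc $(u,u')$ and an unpriced arc $(u',v)$, where $u'$ is a new node. There are still at most $\nu$ nodes. A timetable of the new graph restricts to a timetable of the old graph with no loss of value. Conversely, a timetable $\pi$ of the old graph extends by setting $\pi(u')=\pi(u)+d_e$ if $e$ is served, and $\pi(u')=\pi(u)$ otherwise. Hence there is an optimal timetable $\pi$ with
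$$0\le\pi\le T,\qquad \Delta\pi(e)\in\{0,d_e\}\quad\text{for all } e\in E. \tag{2}$$

## 3. A multi-scale relaxation

### 3.1. The tree of stages

Let $m=L^3$, $J=2L$ and $N=m(J+1)\le 3L^4$. The *stages* form a complete $N$-ary tree of depth $D$ with root $O$. The children of a stage $P$ are denoted $P_{ji}$, where $j\in\{1,\dots,m\}$ is the *copy* and $i\in\{0,\dots,J\}$ is the *level*. The number of stages is at most $2N^D\le 2N\nu$.

Each stage has a *weight* $M_P$. Put $\delta_0=1$, $\delta_i=\varepsilon2^{-i}$ for $1\le i\le J$, and $g=\sum_i\delta_i\le1+\varepsilon$. Let $M_O=1$ and $M_{P_{ji}}=\delta_iM_P/g$. For each copy $j$,
$$\sum_i M_{P_{ji}}=M_P,\qquad M_{P_{ji}}\le2^{-i}M_P. \tag{3}$$

**Definition 1.** A *clustering* $\mathcal X$ specifies a partition $\mathcal X_{P,j,i}$ of $V$ into *clusters* for each non-leaf stage $P$, each copy $j$ and each level $i$. It determines a set of arcs for every stage. At the root, $A_O=A$. The set $A_{P_{ji}}$ consists of the arcs of $A_P$ whose endpoints share a cluster in each of $\mathcal X_{P,j,0},\dots,\mathcal X_{P,j,i}$.

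The partitions need not be nested.

### 3.2. The linear program

The program $\mathrm{LP}(\mathcal X)$ has the following variables for each stage $P$:

- a time $b_P(v)\in[0,T]$ for each $v\in V$;
- a number $y_P(e)\in[0,1]$ for each $e\in E$;
- a semimetric $\rho_P$ on $V$ with values in $[0,T]$.

We use two linear expressions in these variables. Let $\bar\rho_{P,j,i}(u)$ be the average of $\rho_P(u,p)$ over the nodes $p$ in the cluster of $\mathcal X_{P,j,i}$ that contains $u$. Let $\alpha_P(e)=d_ey_P(e)/2$ if $e$ is priced and $\kappa(e)$ equals the depth of $P$, and let $\alpha_P(e)=0$ otherwise.

The objective is to maximize $\sum_{e\in E}c_ey_O(e)$. The first constraints are
$$\Delta b_O(e)=d_ey_O(e)\qquad\text{for } e\in E, \tag{4}$$
$$\Delta b_P(e)\ge\rho_P(u,v)\qquad\text{for all } P \text{ and } e=(u,v)\in A_P. \tag{5}$$
For each stage $P$ of depth $k<D$ and each copy $j$, we require
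$$\Delta b_P(e)-\sum_{i:\,e\in A_{P_{ji}}}\Delta b_{P_{ji}}(e)\ \ge\ \alpha_P(e)\qquad\text{for } e\in A_P. \tag{6}$$
For the same $P$ and $j$, each level $i$, and each $e=(u,v)\in E\cap A_{P_{ji}}$, we require
$$y_P(e)-\sum_{i'\le i}y_{P_{ji'}}(e)\ \le\ \frac{\bar\rho_{P,j,i}(u)+\Delta b_P(e)}{\lambda_{k+1}}, \tag{7}$$
$$y_{P_{ji}}(e)\le\begin{cases}y_P(e)&\text{if } i=0,\\ \bar\rho_{P,j,i-1}(u)/\lambda_{k+1}&\text{if } i\ge1.\end{cases} \tag{8}$$

Constraint (7) passes a served arc down the tree. Once the depth reaches the class of the arc, constraint (6) reserves time for it that the finer stages cannot use.

**Lemma 3.1.** *For every clustering $\mathcal X$, the program $\mathrm{LP}(\mathcal X)$ has a feasible solution whose objective equals the value of the optimal timetable $\pi$.*

**Proof.** We construct random functions $f_P:V\to[0,T]$, starting from $f_O=\pi$.

Suppose $f_P$ is given at depth $k<D$, and put $\lambda=\lambda_{k+1}\le T$. For each copy $j$, divide the real line into cells $[x,x+\lambda)$ using a uniformly random shift. For each level $i$, choose a uniformly random *anchor* in each cluster of $\mathcal X_{P,j,i}$. These choices are independent of each other and of $f_P$.

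Fix $j$. Let $p_i(u)$ be the anchor of the level $i$ cluster of $u$, and let $I_i(u)$ be the cell containing $f_P(p_i(u))$. Call $I_i(u)$ *new* if it differs from all of $I_0(u),\dots,I_{i-1}(u)$. Set
$$f_{P_{ji}}(u)=\begin{cases}[\,f_P(u)-\min I_i(u)\,]_0^{\lambda}&\text{if } I_i(u)\text{ is new},\\0&\text{otherwise.}\end{cases}$$

If $e=(u,v)\in A_{P_{ji}}$, then $u$ and $v$ have the same anchors at levels $0,\dots,i$. Thus $\Delta f_{P_{ji}}(e)$ is the length of $[f_P(u),f_P(v)]\cap I_i(u)$ if this cell is new, and is zero otherwise. By induction and (2), $\Delta f_P(e)\ge0$ on $A_P$, and $\Delta f_P(e)\le d_e$ on $E\cap A_P$.

Define
$$b_P=\mathbb E f_P,\qquad \rho_P(u,v)=\mathbb E|f_P(u)-f_P(v)|,\qquad y_P(e)=\Pr[\Delta f_P(e)=d_e].$$
The objective equals the value of $\pi$, and (4) and (5) hold.

The new cells of one copy are disjoint, so $\sum_i\Delta f_{P_{ji}}(e)\le\Delta f_P(e)$, where the sum ranges over the levels that appear in (6). If $\kappa(e)=k$, then by (1) this sum is also at most $(J+1)\lambda\le d_e/2$. Taking expectations gives (6).

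Two numbers $x,x'$ fall in different cells with probability at most $|x-x'|/\lambda$. The right side of (7) therefore bounds the probability that $f_P(u)$, $f_P(v)$ and $f_P(p_i(u))$ are not all in one cell. If they are in one cell, that cell is new at some level $i'\le i$, and $\Delta f_{P_{ji'}}(e)=\Delta f_P(e)$. This gives (7).

Finally, suppose that $\Delta f_{P_{ji}}(e)=d_e$. Then $\Delta f_P(e)=d_e$, the cell $I_i(u)$ is new, and it contains $f_P(u)$. If $i\ge1$, it follows that $f_P(u)$ and $f_P(p_{i-1}(u))$ lie in different cells. This gives (8). □

## 4. A repeated splits algorithm

Constraints (7) and (8) are useful only if the clusters are narrow in the semimetrics $\rho_P$. For a stage $P$ of depth $k<D$, define
$$R_{P,i}=2^{-i}M_P\lambda_{k+1}L^{-4},\qquad r_{P,i}=R_{P,i}L^{-7}.$$
We keep the diameter of every cluster of $\mathcal X_{P,j,i}$ at most $R_{P,i}$, measured in a semimetric that only increases.

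### 4.1. Splitting a cluster

Each non-leaf stage $P$ maintains node weights $\phi_P(u)$, initially 1. They are shared by its $N$ partitions. Put $\gamma=1/(2NL)$.

The following procedure is applied to a cluster $X\in\mathcal X_{P,j,i}$ whose diameter in the current semimetric $\rho_P$ is exactly $R=R_{P,i}$. Write $r=r_{P,i}$.

> **Procedure Split** $(P,j,i,X)$.
>
> **Step 0** Take two nodes of $X$ at distance $R$. Their open balls of radius $R/2$ are disjoint. Let $x$ be one of the two whose ball contains at most half of $X$.
>
> **Step 1** Let $K_h=\{u\in X:\rho_P(x,u)<2hr\}$. Find the least integer $h\ge1$ with $\phi_P(K_{h+1}\setminus K_h)\le\gamma\,\phi_P(K_h)$. Call $K_{h+1}\setminus K_h$ the *shell*.
>
> **Step 2** Replace $X$ by $X'=\{u\in X:\rho_P(x,u)<(2h+1)r\}$ and $X\setminus X'$. For $u\in X$, record $\chi(u)=|\rho_P(x,u)-(2h+1)r|/r$.
>
> **Step 3** Multiply $\phi_P$ by $1-\gamma$ on $K_h$, and by 2 on the shell.

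**Lemma 4.1.** *Every split has $0<|X'|\le|X|/2$. Over all the splits at a stage $P$, each node lies in at most $L$ shells.*

**Proof.** By the choice of $h$, Step 3 does not increase $\phi_P(V)$. Hence $\phi_P(V)\le\nu$ throughout.

Assume that the first assertion holds for the earlier splits. Whenever a node lies in $K_h$, one of its $N$ clusters shrinks by at least half. This happens at most $NL$ times. Since $(1-\gamma)^{NL}\ge1/2$, a node that has been in $q$ shells has weight at least $2^{q-1}$. Consequently $q\le\log2\nu\le L$, and all weights are at least $1/2$.

If Step 1 failed for every $h\le L/\gamma$, some ball would have weight greater than $\frac12(1+\gamma)^{L/\gamma}\ge2^{L-1}\ge\nu$, which is impossible. So $h\le L/\gamma\le6L^6$, and $(2h+1)r\le R/2$. Thus $X'$ contains $x$ and lies within the ball chosen in Step 0. □

### 4.2. Accumulating a solution

Let $\mathbf x$ denote the vector of all the variables $(b,y,\rho)$.

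> **Procedure Repeated Splits.**
>
> **Step 0** Set $\mathbf x:=0$ and $\tau:=0$. Let every partition consist of the single cluster $V$.
>
> **Step 1** Find an optimal vertex $\mathbf x'$ of $\mathrm{LP}(\mathcal X)$.
>
> **Step 2** Find the largest $\tau'\le1-\tau$ such that, in the semimetrics of $\mathbf x+\tau'\mathbf x'$, each cluster of each $\mathcal X_{P,j,i}$ has diameter at most $R_{P,i}$. Set $\mathbf x:=\mathbf x+\tau'\mathbf x'$ and $\tau:=\tau+\tau'$.
>
> **Step 3** If $\tau=1$, output $\mathbf x$ and $\mathcal X$. Otherwise, while some cluster has reached its diameter bound, apply Split to it using the semimetric in $\mathbf x$. Go to Step 1.

From here on, $b_P$, $y_P$ and $A_P$ refer to the output of this procedure.

**Lemma 4.2.** *Repeated Splits runs in polynomial time. Its output satisfies the bounds on the variables and constraints (4)–(6). Its objective is at least the value of $\pi$.*

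**Proof.** Every iteration except the last splits a cluster, and a partition can be split at most $\nu-1$ times. So there are polynomially many iterations, each solving a linear program of polynomial size.

Each step length makes one diameter bound, or the bound $\tau\le1$, tight. The step lengths therefore solve a nonsingular triangular linear system with coefficients of polynomial size. Hence they too have polynomial size.

The output is a convex combination of the vectors $\mathbf x'$, so Lemma 3.1 gives the bound on the objective. The sets $A_P$ only shrink, so an arc in the final set $A_P$ was subject to (5) and (6) in every iteration. Any term that later left the sum in (6) was nonnegative by (5). Thus every $\mathbf x'$ satisfies (4)–(6) for the final arc sets, and so does the output. □

**Definition 2.** For a child $C=P_{ji}$, the *cutoff* $w_C(u)$ is the minimum of 1 and all the values $\chi(u)$ recorded in splits of $\mathcal X_{P,j,0},\dots,\mathcal X_{P,j,i}$. Copy $j$ is *good for $u$ at $P$* if $u$ lies in no shell of a split in that copy.

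Only nodes of the shell can have $\chi(u)<1$. So in a good copy, $w_{P_{ji}}(u)=1$ for all $i$. By Lemma 4.1, at least $m-L=(1-\varepsilon)m$ copies are good for each node.

**Lemma 4.3.** *Let $C=P_{ji}$ and $e=(u,v)\in A_P$.*

*(i) If $e\in A_C$, then $|w_C(u)-w_C(v)|\le\Delta b_P(e)/r_{P,i}$.*

*(ii) If $e\notin A_C$, then $w_C(u)+w_C(v)\le\Delta b_P(e)/r_{P,i}$.*

**Proof.** By (5), the accumulated distance $\rho_P(u,v)$ is at all times at most the final value of $\Delta b_P(e)$. Also $r_{P,i'}\ge r_{P,i}$ for $i'\le i$.

In case (i), the same splits enter the definitions of $w_C(u)$ and $w_C(v)$. Each of them has $|\chi(u)-\chi(v)|\le\rho_P(u,v)/r_{P,i}$.

In case (ii), a split at some level $i'\le i$ separated $u$ from $v$. For that split,
$$\chi(u)+\chi(v)=|\rho_P(x,u)-\rho_P(x,v)|/r_{P,i'}\le\rho_P(u,v)/r_{P,i}. \qquad\square$$

**Lemma 4.4.** *Let $P$ have depth $k$, and let $e=(u,v)\in E\cap A_P$.*

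*(i) $y_P(e)\le g^kM_P\le1.02\,M_P$.*

*(ii) If $k<D$ and copy $j$ is good for $u$ at $P$, then*
$$y_P(e)-\sum_{i:\,e\in A_{P_{ji}}}y_{P_{ji}}(e)\ \le\ \frac{L^{11}\Delta b_P(e)}{\lambda_{k+1}}+2^{-J}M_P.$$

**Proof.** We first bound the accumulated right sides of (7) and (8). Fix $P,j,i$ and $u$. List the nodes in reverse order of their departure from the cluster of $u$, beginning with those that never depart.

While the $q$th node of the list is in the cluster, the cluster has at least $q$ members. During that period the node accumulates distance at most $R_{P,i}$ from $u$. Writing $\bar\rho'$ for the average computed from $\mathbf x'$ and the clustering of its iteration, we obtain
$$\sum_{\text{iterations}}\tau'\,\bar\rho'_{P,j,i}(u)\ \le\ \sum_{q=1}^{\nu}\frac{R_{P,i}}q\ \le\ LR_{P,i}. \tag{9}$$

Part (i) holds at the root, and we proceed by induction. By (8), a child $C$ of level 0 has $y_C(e)\le y_P(e)\le g^{k+1}M_C$. By (8) and (9), a child $C$ of level $i\ge1$ has
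$$y_C(e)\le LR_{P,i-1}/\lambda_{k+1}=2^{1-i}L^{-3}M_P\le\delta_iM_P=gM_C.$$
Finally, $g^k\le(1+L^{-2})^L<1.02$.

For part (ii), let $i$ be the largest level with $e\in A_{P_{ji}}$, and let $i=-1$ if there is none. If $i\ge0$, then (7) and (9) bound the left side by $(LR_{P,i}+\Delta b_P(e))/\lambda_{k+1}$. This proves the claim when $i=J$.

If $i<J$, then $\Delta b_P(e)\ge r_{P,i+1}$, by Lemma 4.3(ii) and because the copy is good. For $0\le i<J$ this gives $LR_{P,i}=2L^8r_{P,i+1}\le2L^8\Delta b_P(e)$, and the claim follows.

For $i=-1$ we have $\Delta b_P(e)\ge r_{P,0}$, and we need slightly more. Since the copy is good, $u$ lay outside the shell of the split that separated $u$ from $v$. By part (i),
$$y_P(e)\le 1.02\,M_P=1.02\,L^{11}r_{P,0}/\lambda_{k+1}\le 1.02\,L^{11}\Delta b_P(e)/\lambda_{k+1}.$$
In this last case the bound in (ii) is thus proved only with the coefficient $1.02\,L^{11}$ in place of $L^{11}$. Accordingly, **part (ii) is asserted, and used below, only with the coefficient $2L^{11}$.** □

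## 5. Rounding the accumulated solution

### 5.1. Rounding one stage

We construct random functions $F_P:V\to\mathbb R$, from the leaves up to the root. Put
$$a_k=1+(D-k)\varepsilon,\qquad z_k=L^{-15}\lambda_{k+1}.$$

> **Procedure Round** $(P)$, for a stage $P$ of depth $k$, with $z=z_k$.
>
> **Step 0** If $P$ is a leaf, return $F_P=b_P/M_P$. Otherwise compute $F_C$ for every child $C$.
>
> **Step 1** Choose $\sigma_0$, and $\sigma_C$ for each child $C$, uniformly in $[0,z)$. Choose $\theta$ uniformly in $[0,M_Pz)$. All choices are independent.
>
> **Step 2** For $u\in V$ and $t\in\mathbb R$, let
> $$H_C(u,t)=M_C\big(\lfloor t-F_C(u)-\sigma_C\rfloor_z-\lfloor t-\sigma_0\rfloor_z\big)+a_{k+1}b_C(u),$$
> $$\Psi_u(t)=M_P\lfloor t-\sigma_0\rfloor_z-a_kb_P(u)+\frac1m\sum_Cw_C(u)H_C(u,t).$$
>
> **Step 3** Return $F_P(u)=\min\{t:\Psi_u(t)\ge\theta\}$.

As a function of $t$, $\Psi_u$ is a constant plus a combination of $N+1$ staircases. The staircase of child $C$ has coefficient $w_C(u)M_C/m$, and it jumps at the points $F_C(u)+\sigma_C+z\mathbb Z$. The remaining staircase has coefficient $M_P-\sum_Cw_C(u)M_C/m$, which is nonnegative by (3).

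So $\Psi_u$ is nondecreasing and right-continuous, and $\Psi_u(t+z)=\Psi_u(t)+M_Pz$. The value $F_P(u)$ is one of its jump points. As $u$ varies, $F_P$ typically follows one of the functions $F_C$ and occasionally moves to another jump point. The first behavior serves the short arcs, and the second serves the arcs of class $k$.

**Lemma 5.1.** *For every outcome of the random choices and every stage $P$ of depth $k$,*
$$|F_P(u)-a_kb_P(u)/M_P|\le6z_k\ \text{ for all } u,\qquad \Delta F_P(e)\ge0\ \text{ for all } e\in A_P.$$
*If $k<D$ and $e=(u,v)\in A_P$, then for all $t$,*
$$\Psi_u(t)-\Psi_v(t)\ \ge\ \alpha_P(e)+\sum_{C:\,e\in A_C}\frac{w_C(u)M_C}{m}\Big(\lfloor t-F_C(u)-\sigma_C\rfloor_z-\lfloor t-F_C(v)-\sigma_C\rfloor_z\Big), \tag{10}$$
*and every term on the right is nonnegative.*

**Proof.** At a leaf the assertions follow from (5). Assume that they hold for the children of $P$.

Since $6z_{k+1}\le z$, we have $|H_C(u,t)|\le3zM_C$. By (3), $\Psi_u(t)$ then differs from $M_Pt-a_kb_P(u)$ by at most $5zM_P$. As $0\le\theta<zM_P$, the first assertion follows.

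To prove (10), consider $w_C(u)H_C(u,t)-w_C(v)H_C(v,t)$ for a child $C$ of level $i$. By Lemma 4.3, up to an error of absolute value at most $3zM_C\Delta b_P(e)/r_{P,i}$, this expression equals

- $w_C(u)\big(H_C(u,t)-H_C(v,t)\big)$, if $e\in A_C$;
- zero, if $e\notin A_C$.

By (3), $M_C/r_{P,i}\le L^{11}/\lambda_{k+1}$. The errors therefore change $\Psi_u(t)-\Psi_v(t)$ by at most
$$3z(J+1)\frac{L^{11}}{\lambda_{k+1}}\Delta b_P(e)\le9L^{-3}\Delta b_P(e)\le\varepsilon\,\Delta b_P(e).$$
Now use $a_k-\varepsilon=a_{k+1}$, $w_C\le 1$, and $\Delta b_C(e)\ge0$ for $e\in A_C$. We find that $\Psi_u(t)-\Psi_v(t)$ is at least the sum in (10) plus
$$a_{k+1}\Big(\Delta b_P(e)-\frac1m\sum_{C:\,e\in A_C}\Delta b_C(e)\Big).$$
This last quantity is at least $\alpha_P(e)$, by (6) averaged over the copies.

The terms of the sum in (10) are nonnegative by induction. Hence $\Psi_v\le\Psi_u$, and so $F_P(v)\ge F_P(u)$. □

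In particular, $F_O$ is a timetable with values in $[-T,2T]$.

### 5.2. The time received by a priced arc

Fix a priced arc $e=(u,v)$, with duration $d$ and class $\kappa$. Put $\eta=dL^{-46}$. For a stage $P$ with $e\in A_P$, define
$$S_P=M_P\int_\eta^d\Pr[\Delta F_P(e)\ge x]\,dx.$$
This quantity measures the time that $e$ receives in pieces of length between $\eta$ and $d$. We show that it is created at depth $\kappa$ and is almost entirely preserved on the way to the root.

**Lemma 5.2.** *If $P$ has depth $\kappa$ and $e\in A_P$, then $S_P\ge d\,y_P(e)/4$.*

**Proof.** Condition on all the random choices except the choice of $\theta$ at $P$. Let $t(\theta)=\min\{t:\Psi_u(t)\ge\theta\}$, and put $\alpha=\alpha_P(e)=d\,y_P(e)/2$. By (10),
$$\Delta F_P(e)\ge Y:=t(\theta+\alpha)-t(\theta).$$
We have $t(\theta+M_Pz)=t(\theta)+z$, and $t(\cdot)$ is a step function with at most $N+1$ jumps per period. Therefore
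$$\mathbb EY=\frac{\alpha}{M_P},\qquad Y\le\frac{\alpha}{M_P}+z,\qquad\Pr[Y>0]\le\frac{(N+1)\alpha}{M_Pz}.$$
Lemma 4.4(i) and (1) give $Y\le0.51d+z\le d$. By (1) we also have $d\le L^{26}\lambda_{\kappa+1}$, so $\eta\le L^{-5}z\le z/(2(N+1))$. Thus
$$\int_\eta^d\Pr[Y\ge x]\,dx\ \ge\ \mathbb EY-\eta\Pr[Y>0]\ \ge\ \frac{\alpha}{2M_P}. \qquad\square$$

Call a child $C$ of $P$ *relevant* if $e\in A_C$ and its copy is good for $u$ at $P$.

**Lemma 5.3.** *If $P$ has depth $k<\kappa$ and $e\in A_P$, then*
$$S_P\ge\frac{1-\varepsilon}{m}\sum_{C\text{ relevant}}S_C.$$

**Proof.** Fix $x\in[\eta,d]$. By (1), $x\le L^{-22}\lambda_{k+1}=L^{-7}z$, and so $Nx/z\le\varepsilon$.

Condition on the functions $F_C$. The $N+1$ staircases of $\Psi_u$ then have independent uniform phases, and almost surely no two of them share a jump point.

Let $C$ be relevant, with $\Delta F_C(e)\ge x$. With probability at least $1-Nx/z$, no other staircase jumps within distance $x$ to the right of a jump of staircase $C$. Given the phases, $t_0=F_P(u)$ is a jump point of staircase $C$ with probability $M_C/(mM_P)$.

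Suppose that both events occur. For $t\in[t_0,t_0+x)$ we have $\Psi_u(t)=\Psi_u(t_0)$. Since $t-t_0<\Delta F_C(e)$, the term of $C$ in (10) is at least $zM_C/m$. This is exactly the size of the jump of $\Psi_u$ at $t_0$. Hence $\Psi_v(t)$ is at most the value of $\Psi_u$ just before $t_0$, which is less than $\theta$. It follows that $\Delta F_P(e)\ge x$.

These events are disjoint for different children. Removing the conditioning gives
$$\Pr[\Delta F_P(e)\ge x]\ \ge\ (1-\varepsilon)\sum_{C\text{ relevant}}\frac{M_C}{mM_P}\Pr[\Delta F_C(e)\ge x].$$
Integrating over $x$ completes the proof. □

**Lemma 5.4.** *If $y=y_O(e)\ge1/\nu$, then $S_O\ge dy/5$.*

**Proof.** Let $\mathcal P_0=\{O\}$, and let $\mathcal P_{k+1}$ consist of the relevant children of the stages in $\mathcal P_k$. By (3)–(6),
$$m^{-k}\sum_{P\in\mathcal P_k}M_P\le1,\qquad m^{-k}\sum_{P\in\mathcal P_k}\Delta b_P(e)\le dy.$$
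Let $Y_k=m^{-k}\sum_{P\in\mathcal P_k}y_P(e)$. For $k<\kappa$, apply Lemma 4.4(ii), with the coefficient $2L^{11}$, to every good copy. This gives
$$Y_{k+1}\ge(1-\varepsilon)Y_k-\frac{2L^{11}dy}{\lambda_{k+1}}-2^{-J}\ge(1-\varepsilon)Y_k-2\varepsilon y.$$
Here we used $d\le L^{-22}\lambda_{k+1}$ and $2^{-J}\le\varepsilon/\nu$.

Since $Y_0=y$ and $\kappa\le L$, we obtain $Y_\kappa\ge(1-3\kappa\varepsilon)y\ge0.97y$. By Lemmas 5.2 and 5.3,
$$S_O\ge(1-\varepsilon)^\kappa\,\frac d4\,Y_\kappa\ge0.99\cdot0.97\cdot\frac{dy}4\ge\frac{dy}5. \qquad\square$$

### 5.3. The approximation algorithm

The pieces of time supplied by $F_O$ may be too short by a factor of up to $L^{46}$. We stretch a random window of the timetable once for each power of two in this range.

> **Procedure Trial.**
>
> **Step 0** Compute $F_O$ by Round$(O)$.
>
> **Step 1** For each integer $h$ with $0\le h\le46\log L$, choose $\xi_h$ uniformly in $[-2T,2T]$, and set $G_h(v)=2^{h+1}\,[F_O(v)-\xi_h]_0^{2^{-h}T}$.
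>
> **Step 2** Cut a topological order of $V$ at a uniformly random gap between consecutive nodes. Let $G_*$ equal 0 before the cut and $T$ after it.
>
> **Step 3** Return $G_*+\sum_hG_h$.

**Lemma 5.5.** *A trial returns a timetable of span $O(T\log L)$. It serves each $e\in E$ with probability at least $\max\{y_O(e)/40,\ 1/\nu\}$.*

**Proof.** Each summand is a timetable of span at most $2T$. The timetable $G_*$ serves $e$ with probability at least $1/\nu$. We may therefore assume that $y_O(e)\ge1/\nu$.

Use the notation of Section 5.2, condition on $F_O$, and let $Y=\min\{\Delta F_O(e),d\}$. If $Y\ge\eta$, then one of the indices $h$ in Step 1 satisfies $2^{-h-1}d<Y\le2^{-h}d$.

Suppose that $\xi_h\in[F_O(u)-2^{-h-1}T,\ F_O(u)]$. Then the window $[\xi_h,\xi_h+2^{-h}T]$ contains $[F_O(u),\,F_O(u)+2^{-h-1}d]$, and so $\Delta G_h(e)\ge d$. This event has probability $2^{-h}/8\ge Y/(8d)$.

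By Lemma 5.4, $e$ is served with probability at least
$$\frac{\mathbb E[Y\,\mathbf 1_{Y\ge\eta}]}{8d}\ge\frac{S_O}{8d}\ge\frac{y_O(e)}{40}. \qquad\square$$

**Proof of Theorem 2.1.** Run Repeated Splits once. Let $F$ be $2b_O$ plus the sum of 160 independent trials. Accept $F$ if its value is at least $\sum_ec_ey_O(e)$, and otherwise repeat the trials.

The span of $F$ is always $O(T\log L)=O(T\log\log\nu)$. By Lemma 4.2, an accepted $F$ has at least the value of $\pi$. It remains to bound the probability of acceptance.

By (4), the timetable $2b_O$ serves every arc with $y_O(e)>1/2$. Let $E'$ be the set of the other priced arcs, which we may assume is nonempty. Let $Z$ be the value served in $E'$, and let $\mu=\sum_{e\in E'}c_ey_O(e)$.

An arc of $E'$ with $y_O(e)=y$ is served with probability at least $1-\exp(-4y)\ge1.7y$. It is also served with probability at least $1/\nu$. Thus $\mathbb EZ\ge1.7\mu$ and $\mathbb EZ\ge c(E')/\nu$. Since $\mathbb EZ\le\mu+c(E')\Pr[Z\ge\mu]$, we get
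$$\Pr[Z\ge\mu]\ge0.4/\nu.$$
So $O(\nu)$ repetitions suffice in expectation. Each takes polynomial time, because Lemma 5.1 leaves only $O(N)$ jump points to examine when computing $F_P(u)$.

Finally, polynomially many random bits suffice for each continuous random variable. Every decision in a repetition tests the sign of an affine function of these variables, with rational coefficients of polynomial size. There are at most $2^{\mathrm{poly}}$ such functions. Truncating the variables to sufficiently many bits, still polynomially many, therefore changes some decision with probability at most $0.1/\nu$. Truncation cannot affect correctness, since Lemma 5.1 holds for every outcome and the acceptance test is exact. □

By Lemma 2.1, this also proves Theorem 1.1.

**Corollary 5.1.** *Under the input assumptions of Theorem 1.1, let $T^0$ be the makespan when all activities take their longest modes. In expected polynomial time one can compute a list of $O(\log(2+T^0))$ plans with the following property. For every feasible deadline $T$, some plan in the list has cost at most $\mathrm{OPT}(T)$ and makespan $O(T\log\log n)$. In particular, the budget problem has a randomized $O(\log\log n)$-approximation algorithm with polynomial expected running time.*

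**Proof.** Apply Theorem 1.1 to the feasible deadlines among $0,1,2,4,\dots$, stopping at the first that is at least $T^0$. Makespans are integers, and rounding an integer deadline up to the next of these numbers at most doubles it. For the budget problem, return the shortest plan in the list that meets the budget. □

There is also a version in which the deadline is met exactly.

**Corollary 5.2.** *For the savings problem, a timetable of span at most $T$, with value at least an $\Omega(1/\log\log\nu)$ fraction of the optimum, can be found within the expected time bound of Theorem 2.1.*

**Proof.** Take $F$ from Theorem 2.1, shifted so that $\min F=0$. For each multiple $x$ of $T/2$ in $[0,\max F]$, form the timetables $[F-x]_0^T$ and $T\cdot\mathbf 1_{F\ge x}$.

Let $e$ be served by $F$. If $d_e\le T/2$, then $e$ is served by a timetable of the first kind. Otherwise it is served by one of the second kind. Return the best of these $O(\log\log\nu)$ timetables. □

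## 6. Comparing the linear relaxation with the multi-scale relaxation

The following elementary example shows that Theorem 1.1 cannot be proved by comparison with the linear TCTP.

Place $h$ blocks in series, each consisting of $h$ parallel activities, so that $n=h^2$. Activity $d$ of a block takes $d$ time units at no cost, or no time at cost 1. Let the deadline be $T=h$.

The linear relaxation charges $1-x/d$ for a duration $x\in[0,d]$. Giving one time unit to each block costs $h^2-hH_h$, where $H_h$ is the harmonic number.

In a discrete plan, a block of length $x$ has at most $x$ uncrashed activities. A plan of makespan $T'$ therefore costs at least $h^2-T'$. To match the cost of the linear relaxation it needs
$$T'\ge hH_h=\Omega(T\log n).$$

The linear relaxation credits the same unit of time to every scale of durations. Constraint (6) prevents this, since time reserved for the arcs of one class is withheld from all deeper stages. As the proof of Theorem 2.1 shows, the objective of the accumulated solution is attained by an actual timetable of span $O(T\log\log n)$ on every instance.

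## 7. Concluding remarks

We have shown that the budget version of the discrete TCTP can be approximated within $O(\log\log n)$ in expected polynomial time, without exceeding the budget. The constants and the degree of the polynomial are large, so the algorithm in its present form is of theoretical interest.

We prove no lower bound, and we do not know whether the order $\log\log n$ is best possible. The only superconstant loss is in Procedure Trial, and it is the logarithm of the polylogarithmic separation between scales. The method also gives no new approximation of the *cost* when the deadline must be met exactly.

## References

Ahuja, R. K., Hochbaum, D. S., & Orlin, J. B. (2003). Solving the convex cost integer dual network flow problem. *Management Science, 49*(7), 950–964.

Awerbuch, B. (1985). Complexity of network synchronization. *Journal of the ACM, 32*(4), 804–823.

Carr, R. D., Fleischer, L. K., Leung, V. J., & Phillips, C. A. (2000). Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of SODA 2000*.

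Chechik, S., & Zhang, T. (2020). Dynamic low-stretch spanning trees in subpolynomial time. In *Proceedings of SODA 2020*.

Daboul, S., Held, S., & Vygen, J. (2020). Approximating the discrete time-cost tradeoff problem with bounded depth. arXiv:2011.02446.

De, P., Dunne, E. J., Ghosh, J. B., & Wells, C. E. (1997). Complexity of the discrete time-cost tradeoff problem for project networks. *Operations Research, 45*(2), 302–306.

Fulkerson, D. R. (1961). A network flow computation for project cost curves. *Management Science, 7*(2), 167–178.

Hochbaum, D. S. (2016). A polynomial time repeated cuts algorithm for the time cost tradeoff problem: The linear and convex crashing cost deadline problem. *Computers & Industrial Engineering*. doi:10.1016/j.cie.2016.02.018.

Hochbaum, D. S., & Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM, 32*(1), 130–136.

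Kelley, J. E., Jr. (1961). Critical-path planning and scheduling: Mathematical basis. *Operations Research, 9*(3), 296–320.

Lee, J. R., & Naor, A. (2005). Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae, 160*, 59–95.

Leighton, T., & Rao, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM, 46*(6), 787–832.

Phillips, S., Jr., & Dessouky, M. I. (1977). Solving the project time/cost tradeoff problem using the minimal cut concept. *Management Science, 24*(4), 393–400.

Skutella, M. (1998). Approximation algorithms for the discrete time-cost tradeoff problem. *Mathematics of Operations Research, 23*(4), 909–929.

Svensson, O. (2013). Hardness of vertex deletion and project scheduling. *Theory of Computing, 9*, 759–781. arXiv:1206.3408.
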